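# On spherical designs made of orthonormal bases, and the precision of orthogonal Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orthogonal spherical-radial Fourier features, the spherical rule is a union of random orthonormal bases with uniform weights, and its error decays at the Monte Carlo rate. We ask how precise such a rule can be when the bases are chosen instead of drawn. We prove that $C^d(1+t/d)^{d-1}$ orthonormal bases of $\mathbb R^d$ suffice to form a spherical $t$-design. Up to the absolute constant $C$, no rule of degree $t$ is smaller, whatever its nodes and weights. This strengthens the theorem of Bondarenko, Radchenko and Viazovska. In fixed dimension, the basis can be replaced by any finite configuration. For the squared exponential kernel at high precision, the resulting features have the optimal order of radii, of directions and of frequencies.

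## 1 Introduction

Fourier features [23] replace the squared exponential kernel by a finite sum,
$$
\kappa(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}=\int\cos\langle\omega,x-y\rangle\,\mathrm d\Lambda_\sigma(\omega)\;\approx\;\sum_{j=1}^M w_j\cos\langle\omega_j,x-y\rangle, \tag{1}
$$
where $\Lambda_\sigma=\mathcal N(0,\sigma^{-2}I_d)$. Belhadji, Zhu and Marzouk [2] take the product of a Gauss–Laguerre rule with $M_R$ radii and a spherical rule with $M_S$ directions. Their radial error decays factorially, so the precision is limited by the spherical rule.

They consider two improvements on independent directions. Orthogonal Monte Carlo (OMC) uses the columns of $M_S/d$ independent orthogonal matrices. Its weights are uniform and it cancels the harmonics of degree two, but its mean squared error is still of order $1/M_S$. Optimal kernel quadrature reweights the nodes and converges much faster, but its weights may be negative.

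This suggests keeping the form of OMC and giving up only its randomness. *How many orthonormal bases are needed for their union, with uniform weights, to integrate all polynomials of degree $t$ exactly?*

Without orthogonality, the optimal number of nodes has order $t^{d-1}$ [3, 7]. For bases, the general theorems of [9, 12] give $O_d(t^{\min\{d(d-1)/2,\,2d-2\}})$. The argument of [3] puts one node in each cell of a partition and then moves the nodes independently. Neither step carries over. A set of $t^{d-1}$ rotations is far from being $1/t$-dense in $SO(d)$. Moreover, rotating a basis moves $d$ nodes at once, and their effects can cancel.

In this work we show that orthogonality does not change the order. We obtain the exponent $d-1$, together with the dependence on $d$ up to a factor $C^d$. The proof uses two families of bases. One family stays fixed and makes the quadrature error small. The other is then rotated slightly, so that the error vanishes.

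**Notation.** Throughout, $d\ge3$; for $d=2$, regular polygons answer the question. The sphere $\mathbb S=\mathbb S^{d-1}$ and the group $G=SO(d)$ carry their invariant probability measures $\pi_{\mathbb S}$ and $\mathrm dg$. Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ on $\mathbb S$, and put
$$
N_t=\dim\mathcal P_t,\qquad \nu_t=(1+t/d)^{d-1}.
$$
A *$t$-design* is a finite list of points of $\mathbb S$, with repetitions allowed, over which every $\varphi\in\mathcal P_t$ has average $\int\varphi\,\mathrm d\pi_{\mathbb S}$. The letter $C$ denotes an absolute constant that may change from line to line.

Section 2 states the results and the four propositions behind them. Section 3 discusses earlier work. The proofs are in the appendices.

## 2 Main results

### 2.1 A family of exact orthogonal quadrature rules

**Theorem 2.1.** *For all $d\ge3$, $t\ge1$ and $n\ge C^d\nu_t$, there are $B_1,\dots,B_n\in SO(d)$ such that, for each $a\in[d]$, the columns $B_1e_a,\dots,B_ne_a$ form a $t$-design. In particular, the union of these $n$ orthonormal bases is a $t$-design.*

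For comparison, consider any rule with real weights that is exact on the even polynomials in $\mathcal P_t$. It has at least
$$
\binom{\lfloor t/2\rfloor+d-1}{d-1}\ge2^{-d}\nu_t
$$
nodes [7]. Otherwise a nonzero form of degree $\lfloor t/2\rfloor$ would vanish at all nodes, and the rule would fail on its square. Thus Theorem 2.1 is sharp up to the value of $C$.

The order $t^{d-1}$ also holds for other blocks, such as the regular simplex used in [20].

**Theorem 2.2.** *For every finite list $X=(x_1,\dots,x_m)$ in $\mathbb S$ there is a constant $C_X$ with the following property. For all $t\ge1$ and $n\ge C_Xt^{d-1}$, there are $B_1,\dots,B_n\in SO(d)$ such that $B_1x_a,\dots,B_nx_a$ is a $t$-design for each $a\in[m]$.*

We now return to the kernel. Let $(w_i,\xi_i)_{i\le M_R}$ be the Gauss rule for the probability density proportional to $\xi^{d/2-1}e^{-\xi}$, and put $r_i=\sqrt{2\xi_i}/\sigma$. Let $\theta_1,\dots,\theta_{M_S}$ be the columns given by Theorem 2.1 with $t=4M_R$. Set
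$$
\hat\kappa(x,y)=\frac1{M_S}\sum_{i=1}^{M_R}\sum_{j=1}^{M_S}w_i\cos\langle r_i\theta_j,x-y\rangle. \tag{2}
$$
This is the SR-OMC kernel of [2], with chosen matrices.

**Theorem 2.3.** *For all $x,y\in\mathbb R^d$, with $c=\|x-y\|/(\sqrt2\sigma)$,*
$$
|\kappa(x,y)-\hat\kappa(x,y)|\le\frac{c^{4M_R}}{(2M_R)!}. \tag{3}
$$
*Moreover, for each $R>0$ there is $\ell_0(R)$ such that the following hold for $\varepsilon=\ell^{-\ell}$, whenever $\ell\ge\max\{d,\ell_0(R)\}$.*

1. *The kernel (2) has error at most $\varepsilon$ on $\{\|x-y\|\le R\sigma\}$ with*
$$M_R=\lceil\ell\rceil,\qquad M_S\le(C\ell/d)^{d-1},\qquad M_RM_S\le(C\ell/d)^d.$$
2. *Every sum (1) with real weights that has error at most $\varepsilon$ on this set has at least $\frac12(\ell/4d)^d$ frequencies. They occupy at least $\ell/8$ spheres centred at the origin and at least $(\ell/4d)^{d-1}$ lines through the origin.*

Unlike the bounds of [2], the bound (3) is deterministic and has no spherical term.

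### 2.2 On the design of the rotations

Fix $X$. We may assume that $x_a\ne\pm x_b$ for $a\ne b$, since the negative of a design is a design. For a tuple $f=(f_1,\dots,f_m)$ of functions on $\mathbb S$, put
$$
Sf(g)=\sum_af_a(gx_a),\qquad \|f\|_1=\sum_a\|f_a\|_1,\qquad \|f\|_2^2=\sum_a\|f_a\|_2^2 .
$$
Let $W_t=S(\mathcal P_t^m)$, and let $W_t^0$ be its subspace of functions with mean zero. Our goal is
$$
\sum_{i=1}^nF(B_i)=0\qquad\text{for all }F\in W_t^0. \tag{4}
$$

#### 2.2.1 Cancellation inside a block

Let $T_{ab}\varphi(x)$ be the mean of $\varphi$ over $\{y\in\mathbb S:\langle x,y\rangle=\langle x_a,x_b\rangle\}$. Thus $T_{aa}=I$, and every $T_{ab}$ is a contraction on $L^1$ and on $L^2$. Define
$$
(Tf)_a(x)=\sum_bT_{ab}f_b(x)=\mathbb E\,[Sf(g)\mid gx_a=x].
$$
The operator $T$ is self-adjoint, preserves $\mathcal P_t^m$, and satisfies $\|Sf\|_2^2=\langle f,Tf\rangle$. Hence $W_t=S(V_t)$, where $V_t:=T(\mathcal P_t^m)$. The space $V_t$ is rotation invariant.

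**Proposition 1.** *There is $\gamma\ge1$, depending only on $X$, such that for all $t$ and all $f\in V_t$,*
$$
\|f\|_1\le\gamma\|Tf\|_1\le\gamma m\|Sf\|_1 .
$$
*For $X=(e_1,\dots,e_d)$ one can take $\gamma=50d^6$.*

For a basis, this is an $L^1$ form of Gleason's theorem on continuous frame functions [11]: apart from constants, only the degree two can cancel completely.

#### 2.2.2 The moving blocks

**Definition 1.** Let $W$ be a finite-dimensional space of functions on a probability space, and let $K\ge1$. A finite list $\mathcal A$ is a *$K$-sample* of $W$ if $|\mathcal A|\le K\dim W$ and
$$
K^{-1}\|F\|_1\le\frac1{|\mathcal A|}\sum_{g\in\mathcal A}|F(g)|\le K\|F\|_1\qquad\text{for all }F\in W.
$$

**Proposition 2.** *All the spaces $\mathcal P_s$ and $W_t$, $s,t\ge1$, have $K$-samples*

*(a) for some $K$ depending only on $X$;*

*(b) for some absolute constant $K$.*

Part (b) is a direct application of the recent preprint [15], and it is needed only for the dependence on $d$. We prove (a) separately, so that Theorem 2.2 does not rest on [15]. From now on, $K$ is the constant from either part.

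#### 2.2.3 The fixed blocks

The next result replaces any measure on $G$ by unit masses. Its error does not depend on their number.

**Proposition 3.** *Let $\mu$ be a non-negative measure on $G$ with integer mass $n'$. There are $g_1,\dots,g_{n'}\in G$ such that, for all $f\in\mathcal P_t^m$,*
$$
\Big|\sum_{i=1}^{n'}Sf(g_i)-\int Sf\,\mathrm d\mu\Big|\le C^dK^4m\,\frac{\nu_t}{t}\sum_a\|\nabla f_a\|_1 .
$$

#### 2.2.4 The correction

Let $E_1,\dots,E_D$, with $D=\binom d2$, be the matrices $e_pe_q^\top-e_qe_p^\top$, $p<q$. For a function $F$ on $G$, put
$$
\partial_jF(g)=\frac{\mathrm d}{\mathrm d\vartheta}F(e^{\vartheta E_j}g)\Big|_{\vartheta=0},\qquad [F]=\frac1D\sum_{j=1}^D\|\partial_jF\|_1 .
$$
We define $\partial_j$ on functions on $\mathbb S$ in the same way. Then $\partial_jSf=S\partial_jf$, and $\partial_j$ preserves $V_t$ and $W_t^0$. Since $G$ is connected, $[\,\cdot\,]$ is a norm on $W_t^0$.

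**Proposition 4.** *Let $g_1,\dots,g_n\in G$, $I\subset[n]$ and $0<\alpha\le1$. Suppose that for all $F\in W_t^0$,*
$$
\alpha\|F\|_1\le\frac1n\sum_{i\in I}|F(g_i)|\le\|F\|_1,\qquad\Big|\frac1n\sum_{i=1}^nF(g_i)\Big|\le\frac{\alpha^2}{8t}[F]. \tag{5}
$$
*Then there are $B_1,\dots,B_n\in G$ satisfying (4), with $B_i=g_i$ for $i\notin I$.*

The propositions are proved in Sections B.1–B.4 and the theorems in Sections B.5–B.6.

## 3 Related work

**Orthogonal and quadrature features.** Orthogonal frequencies were proposed in [26], and [20] interprets them as stochastic spherical-radial rules. These works and [2] use independent blocks, which give the Monte Carlo rate. Polynomially exact rules were used for features in [6], with a Taylor argument like our proof of (3). Unstructured rules with non-uniform weights already attain the total count in Theorem 2.3(1), by Carathéodory's theorem. What is new here is that orthonormal bases with uniform spherical weights attain it too.

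**Designs of optimal order.** The case $m=1$ of Theorem 2.2 is the theorem of Bondarenko, Radchenko and Viazovska [3]. Proposition 4 adapts their degree argument. Etayo, Marzo and Ortega-Cerdà [9] extended that theorem to algebraic manifolds; on $SO(d)$, their result gives $O_d(t^{d(d-1)/2})$ rotations.

Kane [12, Theorem 10] proved that an invariant function space of dimension $N$ on a path-connected homogeneous space has designs of size $O(N^2)$. For $W_t$ this gives $O_d(t^{2d-2})$ bases. He conjectured that $O(N)$ suffices, and Theorem 2.2 proves this order for the spaces $W_t$ of every fixed block.

**Designs assembled from blocks.** Unions of bases are known to form small designs of low degree. Examples are the Kerdock line sets in dimension $4^k$ [5] and the weighted complex projective $2$-designs of Roy and Scott [24]. Other constructions use unions of orbits [19] or fusion frames [18]. For fixed $t$ and growing $d$, see [8]. Our factor $C^d$ is too large to be useful in that regime.

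**Tools.** The rounding argument is that of Beck and Fiala [1]. Localizing interpolation functions by a squared reproducing kernel is a known device; see for example [14]. Our use of duality to pass from sampling inequalities to weights follows [17]. Lemma C.3 uses repeated halving, as in [22], together with the form [13] of the Marcus–Spielman–Srivastava theorem [16].

## 4 Conclusion

The Monte Carlo rate of SR-OMC comes from drawing the bases independently. With suitably chosen bases, the same formula is as precise as any Fourier feature rule, in the sense of Theorem 2.3. Our proof establishes existence only, and we give no efficient algorithm or numerical simulations. Computing the bases, and finding the optimal number of bases when $t$ is small compared with $d$, are left open.

## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[2] A. Belhadji, Q. J. Zhu and Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.

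[3] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178, 2013.

[4] A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[5] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.

[6] T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *NeurIPS*, 2017.

[7] P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.

[8] T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002.

[9] U. Etayo, J. Marzo and J. Ortega-Cerdà. Asymptotically optimal designs on compact algebraic manifolds. arXiv:1612.06729.

[10] G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. arXiv:1510.05236.

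[11] A. M. Gleason. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.* 6, 1957.

[12] D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367, 2015. arXiv:1112.4900.

[13] R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. arXiv:1901.06731.

[14] N. Lev and J. Ortega-Cerdà. Equidistribution estimates for Fekete points on complex manifolds. *J. Eur. Math. Soc.* 18, 2016.

[15] Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$. Preprint, arXiv:2612.13781, 2026.

[16] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.

[17] H. N. Mhaskar, F. J. Narcowich and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.

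[18] R. Misawa. Constructing spherical designs using tight $t$-fusion frames. arXiv:2601.17294.

[19] M. Mohammadpour and S. Waldron. Constructing high order spherical designs as a union of two of lower order. arXiv:1912.07151.

[20] M. Munkhoeva, Y. Kapushev, E. Burnaev and I. Oseledets. Quadrature-based features for kernel approximation. *NeurIPS*, 2018.

[21] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[22] S. Nitzan, A. Olevskii and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.* 144, 2016.

[23] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[24] A. Roy and A. J. Scott. Weighted complex projective 2-designs from bases: optimal state determination by orthogonal measurements. *J. Math. Phys.* 48, 2007.

[25] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.

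[26] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. *NeurIPS*, 2016.

## A Orthogonal families

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. Its dimension is
$$
N(d,k)=\frac{2k+d-2}{d-2}\binom{k+d-3}{k}\ge k+1 .
$$
The orthogonal projection onto $\mathcal H_k$ has norm at most $\sqrt{N(d,k)}$ from $L^1$ to $L^2$. From $N_t=\binom{t+d-1}{d-1}+\binom{t+d-2}{d-1}$ we get
$$
\nu_t\le N_t\le2e^d\nu_t . \tag{6}
$$
The reproducing kernel $Z_s$ of $\mathcal P_s$ satisfies $|Z_s(x,y)|\le Z_s(x,x)=\|Z_s(x,\cdot)\|_2^2=N_s$.

Let $P_k$ be the Gegenbauer polynomial normalized by $P_k(1)=1$. It satisfies
$$
(1-u^2)P_k''-(d-1)uP_k'+k(k+d-2)P_k=0 \tag{7}
$$
and
$$
P_{2j+1}(0)=0,\qquad P_{2j}(0)=(-1)^j\prod_{i=1}^j\frac{2i-1}{2i+d-3}. \tag{8}
$$
For fixed $d$ and $|u|<1$, the sequence $N(d,k)P_k(u)^2$ is bounded [25, Theorem 8.21.8]. By the Funk–Hecke formula, $T_{ab}$ acts on $\mathcal H_k$ as the scalar $P_k(\langle x_a,x_b\rangle)$. In particular, $T_{ab}$ is compact on $L^2$ when $a\ne b$.

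Along an orbit of $\vartheta\mapsto e^{\vartheta E_j}$, an element of $W_t$ or $\mathcal P_t$ is a trigonometric polynomial of degree at most $t$. Integrating the $L^1$ Bernstein inequality [4, Chapter X] over the orbits gives
$$
\|\partial_jF\|_1\le t\|F\|_1\qquad(F\in W_t\text{ or }F\in\mathcal P_t). \tag{9}
$$
Finally, $|\nabla\varphi|^2=\sum_j(\partial_j\varphi)^2$ on $\mathbb S$.

## B Proofs

### B.1 Proof of Proposition 1

The second inequality holds because each $(Tf)_a$ is a conditional expectation of $Sf$.

On $\mathcal H_k^m$, the operator $T$ acts by the positive semidefinite matrix $\Gamma_k=(P_k(\langle x_a,x_b\rangle))_{a,b}$. Let $\rho_k$ be the largest modulus of an off-diagonal entry, and put $\Theta=\sup_kN(d,k)\rho_k^2<\infty$. Since $\Gamma_k\to I$, the positive eigenvalues of all the $\Gamma_k$ are bounded below by some $\lambda_*>0$.

Let $f\in V_t$. Its component $f^{(k)}$ of degree $k$ lies in the range of $\Gamma_k$, so
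$$
\|f^{(k)}\|_2\le\lambda_*^{-1}\|(Tf)^{(k)}\|_2\le\lambda_*^{-1}\sqrt{N(d,k)}\,\|Tf\|_1 .
$$
The operator $U=I-T$ has norm at most $m$ for $\|\cdot\|_1$. On $\mathcal H_k^m$ it has norm at most $m\rho_k$ for $\|\cdot\|_2$. Therefore
$$
\|U^5f\|_1\le\sqrt m\sum_k(m\rho_k)^5\|f^{(k)}\|_2\le\frac{m^6\Theta^{5/2}}{\lambda_*}\|Tf\|_1\sum_kN(d,k)^{-2},
$$
and the last sum is at most $2$. Since $f=\sum_{r=0}^4U^rTf+U^5f$, we can take
$$
\gamma=5m^4+2m^6\Theta^{5/2}/\lambda_* .
$$

Now let $X$ be the standard basis. The eigenvalues of $\Gamma_k$ are $1-P_k(0)$ and $1+(d-1)P_k(0)$. For $k\le3$, each of them is $0$ or at least $1$. For $k\ge4$, (8) gives $(d-1)|P_k(0)|\le3/(d+1)\le3/4$. So we can take $\lambda_*=1/4$.

Using (8) and the inequality $x/(x+1)\le\sqrt{x/(x+2)}$, we also get
$$
N(d,2j)P_{2j}(0)^2=\frac{4j+d-2}{d-2}\prod_{i=1}^j\frac{2i-1}{2i}\cdot\frac{2i+d-4}{2i+d-3}\le2\sqrt{\frac{2j+d-2}{(d-2)(2j+1)}}\le2 .
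$$
Thus $\Theta\le2$ and $\gamma\le50d^6$. ∎

### B.2 Proof of Proposition 2

It suffices to treat $W_t$, since $\mathcal P_s$ corresponds to the case $m=1$.

**Part (b).** We use the following special case of [15, Theorem 1.1].

*Let $W$ be an $N$-dimensional space of bounded functions on a probability space, with $\|F\|_\infty^2\le N\|F\|_2^2$ for all $F\in W$. Then there is a list of at most $CN$ points over which the average of $|F|$ lies between $\frac12\|F\|_1$ and $\frac32\|F\|_1$, for all $F\in W$.*

The space $W_t$ is invariant under left translations. For an orthonormal basis $(F_i)$ of $W_t$, the function $\sum_iF_i^2$ is therefore constant, and equal to $\dim W_t$. The hypothesis follows from Cauchy–Schwarz.

**Part (a).** Let $\epsilon_0$ and $c_1$ be the constants of Lemma C.4. Put $r=c_2/t$, where $c_2>0$ will be small in terms of $X$ only. Partition $\mathbb S$ into $L=O_d(r^{1-d})$ cells of equal measure and geodesic diameter at most $r$ [10]. Let $\Pi$ be the operator that averages over cells.

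As $r\to0$, $\Pi$ tends strongly to the identity. By compactness of $T_{ab}$, for small $c_2$ we have
$$
\|\Pi T_{ab}\Pi-T_{ab}\|_{2\to2}\le\epsilon_0/2\qquad(a\ne b). \tag{10}
$$

Let $v(g)\in\mathbb R^{mL}$ have the entries $\sqrt L\,\mathbf 1[gx_a\in Q]$, indexed by $a\in[m]$ and the cells $Q$. Then $|v(g)|^2=mL$. The matrix $\Sigma=\int vv^\top\mathrm dg$ represents $\Pi T\Pi$ in the orthonormal basis of normalized cell indicators, so $\|\Sigma\|\le m$. Lemma C.3 gives a list $\mathcal A$ of $O_X(L)$ rotations with
$$
\Big\|\frac1{|\mathcal A|}\sum_{g\in\mathcal A}v(g)v(g)^\top-\Sigma\Big\|\le\epsilon_0/2 . \tag{11}
$$

Pick $g$ uniformly in $\mathcal A$. Given $g$, let $Y_1,\dots,Y_m$ be independent, with $Y_a$ uniform in the cell of $gx_a$. We check the hypothesis (15) of Lemma C.4.

- For $a=b$, the diagonal entries in (11) show that the density of $Y_a$ is within $\epsilon_0/2$ of $1$.
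- For $a\ne b$, $\mathbb E\,u(Y_a)u'(Y_b)$ is the average of $\Pi u(gx_a)\,\Pi u'(gx_b)$ over $\mathcal A$, so (10) and (11) apply.

Hence
$$
c_1\|f\|_1\le\mathbb E\Big|\sum_af_a(Y_a)\Big|\le2\|f\|_1\qquad(f\in V_t). \tag{12}
$$

It remains to replace $Y_a$ by $gx_a$. A point $y$ within distance $r$ of $x$ equals $e^Ax$ for some $A=\sum_js_jE_j$ with $|s_j|\le r$. For $\varphi\in\mathcal P_t$, Taylor's series gives
$$
|\varphi(y)-\varphi(x)|\le\sum_{k\ge1}\frac{r^k}{k!}\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}\varphi(x)| .
$$
By (9), the right side has integral at most $(e^{Drt}-1)\|\varphi\|_1$. Taking $x=Y_a$ and $y=gx_a$, we get
$$
\mathbb E\Big|Sf(g)-\sum_af_a(Y_a)\Big|\le2(e^{Dc_2}-1)\|f\|_1\le\tfrac12c_1\|f\|_1
$$
for small $c_2$.

With (12), this shows that the average of $|Sf|$ over $\mathcal A$ is comparable to $\|f\|_1$. By Proposition 1 and the bound $\|Sf\|_1\le\|f\|_1$, it is comparable to $\|Sf\|_1$. Finally, $|\mathcal A|=O_X(t^{d-1})$ and $\dim W_t\ge N_t\ge(t/d)^{d-1}$. ∎

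### B.3 Proof of Proposition 3

**Localized interpolation.** Fix $s\ge1$, and let $y_1,\dots,y_L$ be a $K$-sample of $\mathcal P_{3s}$. For $Q\in\mathcal P_{3s}$ and $x\in\mathbb S$,
$$
|Q(x)|\le N_{3s}\|Q\|_1\le\frac{KN_{3s}}L\sum_l|Q(y_l)| .
$$
By the Hahn–Banach theorem, there are numbers $k_l(x)$ with $|k_l(x)|\le KN_{3s}/L$ such that $Q(x)=\sum_lk_l(x)Q(y_l)$ for all such $Q$.

The polynomial $J_x=(Z_s(x,\cdot)/N_s)^2$ lies in $\mathcal P_{2s}$, with $J_x(x)=1$ and $\|J_x\|_1=1/N_s$. Put $b_l(x)=k_l(x)J_x(y_l)$. For $\varphi\in\mathcal P_s$, take $Q=\varphi J_x$. Using the upper sampling bound and (6), we obtain
$$
\varphi(x)=\sum_l\varphi(y_l)b_l(x),\qquad\sum_l|b_l(x)|\le\frac{K^2N_{3s}}{N_s}\le C^dK^2,\qquad\sum_l|\varphi(y_l)|\le C^dK^2\nu_s\|\varphi\|_1 . \tag{13}
$$

**Rounding at all scales.** By Carathéodory's theorem, we may replace $\mu$ by a finite sum $\sum_\iota p_\iota\delta_{h_\iota}$, with $p_\iota\ge0$, that has the same integrals on $W_t$. Its mass is still $n'$.

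Let $J$ be the integer with $2^{J-1}<t\le2^J$. For $0\le j\le J$, let $b_{j,l}$ be the functions in (13) for $s=2^j$. Consider the matrix with rows $(a,j,l)$, columns $\iota$ and entries
$$
2^{-(J-j)/2}\,b_{j,l}(h_\iota x_a).
$$
Its columns have $\ell^1$ norm at most $C^dK^2m$. Lemma C.2 rounds $(p_\iota)$ to non-negative integers $(q_\iota)$ with sum $n'$. Let $g_1,\dots,g_{n'}$ list each $h_\iota$ exactly $q_\iota$ times.

Put $\Delta_a(\varphi)=\sum_\iota(q_\iota-p_\iota)\varphi(h_\iota x_a)$. Then $\Delta_a(1)=0$. By Lemma C.2 and (13),
$$
|\Delta_a(\varphi)|\le C^dK^4m\,2^{(J-j)/2}\,\nu_{2^j}\|\varphi\|_1\qquad(\varphi\in\mathcal P_{2^j}). \tag{14}
$$

**Summation.** Let $\varphi\in\mathcal P_t$. Let $\varphi_{-1}$ be its approximation of degree $0$ from Lemma C.1. For $0\le j<J$, let $\varphi_j$ be its approximation of degree $2^j$, and put $\varphi_J=\varphi$. Then, for $0\le j\le J$,
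$$
\varphi_j-\varphi_{j-1}\in\mathcal P_{2^j},\qquad\|\varphi_j-\varphi_{j-1}\|_1\le12d\,2^{-j}\|\nabla\varphi\|_1 .
$$
Since $d-1\ge2$,
$$
\frac{\nu_{2^j}}{\nu_{2^J}}\le\Big(\frac{d+2^j}{d+2^J}\Big)^2\le4d^2\,4^{j-J}.
$$
Applying (14) to each difference gives
$$
|\Delta_a(\varphi)|\le C^dK^4m\,\frac{\nu_{2^J}}{2^J}\|\nabla\varphi\|_1\sum_{j=0}^J2^{-(J-j)/2}\le C^dK^4m\,\frac{\nu_t}t\|\nabla\varphi\|_1 .
$$
The error in the proposition is $|\sum_a\Delta_a(f_a)|$, which gives the claim. ∎

### B.4 Proof of Proposition 4

Put $\eta=\alpha/(2t)$ and $\psi(s)=s/(|s|+\alpha/8)$. Then $|\psi|\le1$ and $s\psi(s)\ge|s|-\alpha/8$. For $F\in W_t^0$, define
$$
A_i(F)=\frac\eta D\sum_j\psi\big(\partial_jF(g_i)\big)E_j\quad(i\in I),\qquad A_i(F)=0\quad(i\notin I).
$$
These matrices depend continuously on $F$.

Let $[F]=1$, and expand $\frac1n\sum_iF(e^{\vartheta A_i(F)}g_i)$ in powers of $\vartheta$. By (5), the constant term is at least $-\eta\alpha/4$. The linear coefficient is
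$$
\frac\eta D\sum_j\frac1n\sum_{i\in I}\psi\big(\partial_jF(g_i)\big)\,\partial_jF(g_i)\ge\eta\Big(\alpha-\frac\alpha8\Big).
$$
For $k\ge2$, the upper bound in (5) and inequality (9) bound the modulus of the $k$-th coefficient by
$$
\frac{\eta^k}{k!\,D^k}\sum_{j_1,\dots,j_k}\frac1n\sum_{i\in I}|\partial_{j_1}\cdots\partial_{j_k}F(g_i)|\le\frac{\eta^kt^{k-1}}{k!}.
$$
Since $\eta t\le1/2$, these bounds sum to at most $\eta^2t=\eta\alpha/2$. At $\vartheta=1$ we therefore have
$$
\frac1n\sum_iF\big(e^{A_i(F)}g_i\big)\ge\frac{\eta\alpha}8>0 .
$$

Define a continuous map $\Psi:W_t^0\to W_t^0$ by
$$
\langle\Psi(F),H\rangle=\sum_iH\big(e^{A_i(F)}g_i\big)\qquad\text{for all }H\in W_t^0 .
$$
We have shown that $\langle\Psi(F),F\rangle>0$ on the unit sphere of the norm $[\,\cdot\,]$. The linear homotopy between $\Psi$ and the identity thus has no zero on that sphere. By Brouwer degree, $\Psi(F_0)=0$ for some $F_0$. The rotations $B_i=e^{A_i(F_0)}g_i$ satisfy (4). ∎

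### B.5 Proof of Theorems 2.1 and 2.2

Let $\mathcal A$ be a $K$-sample of $W_t$, so that $|\mathcal A|\le KmN_t$. Averaging over $\mathcal A$ is a functional of norm at most $K$ on $W_t\subset L^1(G)$. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le K$ such that
$$
\frac1{|\mathcal A|}\sum_{g\in\mathcal A}F(g)=\int Fh\,\mathrm dg\qquad(F\in W_t).
$$
In particular, $\int h\,\mathrm dg=1$.

Let $n\ge K^2mN_t$. Take $\lfloor n/(K|\mathcal A|)\rfloor$ copies of $\mathcal A$. They contain $n_1$ rotations, with $n/(2K)\le n_1\le n/K$. Let $I$ be their index set. The first condition in (5) holds with $\alpha=1/(2K^2)$.

The measure $\mu=(n-n_1h)\,\mathrm dg$ is non-negative and has mass $n-n_1$. Complete the list with the $n-n_1$ rotations that Proposition 3 gives for $\mu$.

Let $F=Sf\in W_t^0$, with $f\in V_t$. By construction,
$$
\sum_{i\in I}F(g_i)+\int F\,\mathrm d\mu=0 .
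$$
Since $\partial_jf\in V_t$, Proposition 1 gives
$$
\sum_a\|\nabla f_a\|_1\le\sum_j\|\partial_jf\|_1\le\gamma mD\,[F].
$$
Proposition 3 now yields
$$
\Big|\sum_{i=1}^nF(g_i)\Big|\le C^dK^4m^2\gamma\,\frac{\nu_t}t\,[F].
$$
So the second condition in (5) also holds once
$$
n\ge C^dK^8m^2\gamma\,\nu_t ,
$$
and Proposition 4 gives (4). Taking $F(g)=\varphi(gx_a)-\int\varphi\,\mathrm d\pi_{\mathbb S}$ in (4), with $\varphi\in\mathcal P_t$, shows that each list $(B_ix_a)_i$ is a $t$-design.

With Proposition 2(a), this proves Theorem 2.2. With Proposition 2(b), $m=d$ and $\gamma=50d^6$, it proves Theorem 2.1. ∎

### B.6 Proof of Theorem 2.3

By scaling, we may take $\sigma=1$. Put $z=x-y$.

**The upper bounds.** Let $p=2M_R$. The spherical rule is exact for $\langle\theta,z\rangle^{2k}$ when $k\le p$. The Gauss rule is exact for $\xi^k$ when $k<p$. It underestimates the integral of $\xi^p$, by the squared norm of the monic orthogonal polynomial of degree $M_R$. Hence the product rule is exact for $\langle\omega,z\rangle^{2k}$ when $k<p$, and does not overestimate it when $k=p$.

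Since $p$ is even, for all real $u$,
$$
0\le\cos u-\sum_{k<p}\frac{(-1)^ku^{2k}}{(2k)!}\le\frac{u^{2p}}{(2p)!}.
$$
Take $u=\langle\omega,z\rangle$. The Gaussian integral of the right side is $c^{2p}/p!$. So the Gaussian integral and the quadrature value of the remainder both lie in $[0,c^{2p}/p!]$. This proves (3).

Take $M_R=\lceil\ell\rceil$, with $\ell\ge\max\{d,R^4\}$. For $\|z\|\le R$, the error is at most $(eR^2/2p)^p\le\ell^{-\ell}$. Since $\nu_{4M_R}\le(9\ell/d)^{d-1}$, part 1 follows from Theorem 2.1.

**The lower bounds.** Now let $p=\lfloor\ell/4\rfloor\ge1$. We claim that no nonzero real polynomial $q$ of degree at most $p$ vanishes at all the points $\pm\omega_j$. Suppose that $q$ does, and normalize its coefficients to have $\ell^1$ norm $1$. Put
$$
b=\min\{R,1\},\qquad h=\frac b{2p\sqrt d},\qquad\phi(\omega)=\prod_{a=1}^d\Big(\frac{\sin h\omega_a}{h\omega_a}\Big)^{2p}.
$$
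The functions $\sin(hu)/(hu)$ and $\sin(hu)/h$ are Fourier transforms of measures on $[-h,h]$, of total variation $1$ and $1/h$ respectively. Hence $q^2\phi$ is the Fourier transform of a complex measure $\tau$ on $\{\|z\|\le b\}$ of total variation at most $h^{-2p}$.

The sum in (1) has integral zero against $\tau$, while $\kappa$ has integral $\int q^2\phi\,\mathrm d\Lambda_1$. Therefore
$$
\varepsilon\ge h^{2p}\int q^2\phi\,\mathrm d\Lambda_1 .
$$

On $[-1,1]^d$ we have $\phi\ge1-pdh^2/3\ge1/2$, and the Gaussian density is at least $5^{-d}$. Expand $q$ in the tensor Legendre polynomials that are orthonormal for the uniform probability measure on this cube. There are at most $2^{p+d}$ of degree at most $p$. In one variable, the three-term recurrence bounds the $\ell^1$ norm of the coefficients in degree $k$ by $\sqrt{2k+1}\,(1+\sqrt2)^k\le5^k$. Cauchy–Schwarz then gives $\int_{[-1,1]^d}q^2\,\mathrm d\omega\ge50^{-p}$. Thus
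$$
\varepsilon\ge\frac{5^{-d}}2\Big(\frac{b^2}{200p^2d}\Big)^p\ge10^{-\ell}\Big(\frac{b^2}{200\ell^3}\Big)^{\ell/4}.
$$
For $\ell>2\cdot10^6/b^2$, the right side exceeds $\ell^{-\ell}$. This contradiction proves the claim.

Counting dimensions of polynomials now gives $2M\ge\binom{p+d}d\ge(\ell/4d)^d$. Counting dimensions of forms of degree $p$ shows that at least $\binom{p+d-1}{d-1}\ge(\ell/4d)^{d-1}$ lines are needed. If the frequencies have $k$ distinct norms $r_i$, then $\prod_i(\|\omega\|^2-r_i^2)$ vanishes at all the $\pm\omega_j$. Hence $2k\ge p+1\ge\ell/4$. ∎

## C Lemmata

### C.1 A Jackson inequality

The kernel in the following proof is that of Newman and Shapiro [21].

**Lemma C.1.** *For smooth $\varphi$ on $\mathbb S$ and each integer $s\ge0$, there is $Q\in\mathcal P_s$ with $\|\varphi-Q\|_1\le\frac{4d}{s+1}\|\nabla\varphi\|_1$.*

*Proof.* Let $k=\lfloor s/2\rfloor+1$ and $\lambda=k(k+d-2)$. Let $u_1>\dots>u_k$ be the zeros of $P_k$. By (7),
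$$
P_k'(1)=\frac\lambda{d-1},\qquad P_k''(1)=P_k'(1)\,\frac{\lambda-d+1}{d+1}.
$$
Hence
$$
\frac1{1-u_1}\ge\frac{\sum_i(1-u_i)^{-2}}{\sum_i(1-u_i)^{-1}}=P_k'(1)-\frac{P_k''(1)}{P_k'(1)}\ge\frac{2k^2}{d^2}.
$$

Let $(x,y)\in\mathbb S\times\mathbb S$ be random, with density proportional to $(P_k(u)/(u-u_1))^2$ at $u=\langle x,y\rangle$. This polynomial has degree $2k-2\le s$, so $Q(x)=\mathbb E[\varphi(y)\mid x]$ lies in $\mathcal P_s$.

Orthogonality of $P_k$ to lower degrees gives $\mathbb E\langle x,y\rangle=u_1$. Thus $\mathbb E\|x-y\|^2\le d^2/k^2$, and the angle $\vartheta$ between $x$ and $y$ has mean at most $\pi d/(2k)\le4d/(s+1)$.

Given $\vartheta$, each point of the geodesic from $x$ to $y$ is uniformly distributed. So $\|\varphi-Q\|_1\le\mathbb E|\varphi(x)-\varphi(y)|\le\mathbb E\vartheta\cdot\|\nabla\varphi\|_1$. ∎

### C.2 Rounding with a prescribed sum

**Lemma C.2** (after [1]). *Let $A$ be a finite matrix whose columns have $\ell^1$ norm at most $\beta$, and let $p$ be a real vector with integer sum. There is a vector $q$ with the same sum such that $q_\iota\in\{\lfloor p_\iota\rfloor,\lceil p_\iota\rceil\}$ and $\|A(q-p)\|_\infty\le2\beta$.*

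*Proof.* Start from $p$, and never move a coordinate that is an integer. Suppose that $r>0$ coordinates are not integers. Then $r\ge2$, because the sum is an integer.

Call a row active if its $\ell^1$ norm on these coordinates exceeds $2\beta$. There are fewer than $r/2$ active rows. Together with the sum, they impose at most $r-1$ linear conditions. Move in a direction that preserves these conditions until one more coordinate becomes an integer, and repeat.

The value of a row is constant while the row is active. Afterwards it changes by at most $2\beta$, since each remaining coordinate changes by at most $1$. ∎

### C.3 Sparsifying a covariance matrix

**Lemma C.3.** *Let $v:G\to\mathbb R^N$ be measurable with $|v(g)|^2=N$ for all $g$. Suppose that $\Sigma=\int vv^\top\mathrm dg$ has norm at most $m$. For $0<\epsilon\le1/4$, there is a list of $O_{m,\epsilon}(N)$ points over which the average of $vv^\top$ is within $4(m+1)\epsilon$ of $\Sigma$ in operator norm.*

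*Proof.* By [13, Corollary 1.6], any finite family of vectors $v_i$ admits signs such that
$$
\Big\|\sum_i\pm v_iv_i^\top\Big\|\le4\,\Big\|\sum_i|v_i|^2v_iv_i^\top\Big\|^{1/2}.
$$
Let $n_0=\lceil100(m+1)N/\epsilon^2\rceil$. For a list $\mathcal A_j$, write $\Sigma_j=(2^jn_0)^{-1}\sum_{g\in\mathcal A_j}v(g)v(g)^\top$. By the law of large numbers, there are $p$ and $\mathcal A_p$ with $\|\Sigma_p-\Sigma\|\le\epsilon$.

Given $\mathcal A_j$ with $j\ge1$ and $\|\Sigma_j\|\le m+1$, choose signs as above. Let $\mathcal A_{j-1}$ consist of the points with sign $+$. Then
$$
\|\Sigma_{j-1}-\Sigma_j\|\le4\sqrt{\frac{(m+1)N}{2^jn_0}}\le0.4\,\epsilon\,2^{-j/2}.
$$
These errors sum to less than $\epsilon$. So the induction reaches $j=0$, with $\|\Sigma_0-\Sigma\|\le2\epsilon$.

Taking traces gives $\big||\mathcal A_0|/n_0-1\big|\le2\epsilon$. Normalizing by $|\mathcal A_0|$ instead of $n_0$ gives the claim. ∎

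### C.4 Stability of Proposition 1

**Lemma C.4.** *There are $\epsilon_0\in(0,1/2]$ and $c_1>0$, depending only on $X$, with the following property. Let $(Y_1,\dots,Y_m)$ be a random element of $\mathbb S\times\dots\times\mathbb S$. Suppose that for all $a,b$ and all bounded measurable $u,u'$,*
$$
\big|\mathbb E\,u(Y_a)u'(Y_b)-\langle u,T_{ab}u'\rangle\big|\le\epsilon_0\|u\|_2\|u'\|_2 . \tag{15}
$$
*Then $c_1\|f\|_1\le\mathbb E|\sum_af_a(Y_a)|\le2\|f\|_1$ for all $t$ and all $f\in V_t$.*

*Proof.* Taking $a=b$ and indicator functions in (15) shows that each $Y_a$ has a density between $1/2$ and $3/2$. This gives the upper bound, and also the lower bound when $m=1$.

Let $m\ge2$ and $\|f\|_1=1$, and put $\delta=\mathbb E|\sum_af_a(Y_a)|$. For $\lambda\ge1$, define
$$
\chi(\lambda)=\sup\Big\{\frac{\|T_{ab}\mathbf 1_E\|_2}{\|\mathbf 1_E\|_2}:\ a\ne b,\ 0<\pi_{\mathbb S}(E)\le1/\lambda\Big\}.
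$$
Normalized indicators of sets of vanishing measure tend weakly to zero, and $T_{ab}$ is compact. Hence $\chi(\lambda)\to0$ as $\lambda\to\infty$.

*Large values rarely cancel.* Let $\xi_1\ge\xi_2$ be the two largest of the numbers $|f_a(Y_a)|$. Since $\xi_1\le|\sum_af_a(Y_a)|+m\xi_2$,
$$
\mathbb E(\xi_1-m\lambda)_+\le\delta+m\,\mathbb E(\xi_2-\lambda)_+ .
$$
For $s\ge\lambda$, the set $\{|f_a|>s\}$ has measure $p_a(s)\le1/\lambda$. By (15),
$$
\mathbb P(\xi_2>s)\le(\chi(\lambda)+\epsilon_0)\sum_{a<b}\sqrt{p_a(s)p_b(s)}\le m(\chi(\lambda)+\epsilon_0)\sum_ap_a(s).
$$
Integrating in $s$ gives $\mathbb E(\xi_2-\lambda)_+\le m(\chi(\lambda)+\epsilon_0)$.

Let $h_a$ be $f_a$ clipped to $[-m\lambda,m\lambda]$. The lower bound on the densities gives
$$
\|f-h\|_1\le2m\,\mathbb E(\xi_1-m\lambda)_+\le\zeta:=2m\delta+2m^3(\chi(\lambda)+\epsilon_0).
$$

*The bounded part.* Apply (15) with $u=\operatorname{sign}(Th)_a$ and $u'=h_b$, and sum over $b$. This gives
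$$
\|(Th)_a\|_1\le\mathbb E\Big|\sum_bh_b(Y_b)\Big|+m^2\lambda\epsilon_0\le\delta+2\zeta+m^2\lambda\epsilon_0 .
$$
Also $\|T(f-h)\|_1\le m\zeta$. By Proposition 1,
$$
\frac1\gamma\le\|Tf\|_1\le7m^2\delta+6m^4(\chi(\lambda)+\epsilon_0)+m^3\lambda\epsilon_0 .
$$
Choose $\lambda$ large and then $\epsilon_0$ small, so that the last two terms sum to at most $1/(2\gamma)$. Both choices depend only on $X$. Then $\delta\ge c_1:=1/(14m^2\gamma)$. ∎
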